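\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Hg}{\mathcal{H}_g}
\newcommand{\fts}{f^{\mathrm{TS}}}
\newcommand{\eps}{\varepsilon}

\title{Consistency of Two-Step Kernel Ridge Regression:\\ a Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-step kernel ridge regression predicts the label of an instance-task pair by
running one ridge regression over the instances and another over the tasks.
Stock et al.\ (2016) state that, when trained on $m$ instances and $q$ tasks, it
is consistent and has excess risk $\mathcal{O}(\min(m,q)^{-1/4})$. They derive
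this from the general theory of spectral regularization. We give a short,
self-contained proof, in which one inequality for ordinary ridge regression is
applied once for each step. The estimates need only the inequalities of
Cauchy--Schwarz and Markov, and they account for the dependence between pairs
that share an object. We obtain consistency for every square-integrable
regression function. For regression functions in the hypothesis space we obtain
the stated rate, as well as the faster rate $\mathcal{O}(\min(m,q)^{-1/2})$.
\end{abstract}

\section{Introduction to consistency in pairwise prediction}

The affinity of a drug for a protein and the rating that a reader gives to a book
are labels that belong to a pair of objects, or dyad. In the language of
multi-task learning, the first object is an instance and the second a task.
Training data often take the form of a matrix with $m$ instances as rows and $q$
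tasks as columns. A basic question about any method for such data is whether it
learns to predict for new instances and new tasks as the matrix grows.

Two-step kernel ridge regression (KRR) was introduced by \citet{Pahikkala2014}
and, independently, by \citet{Romera2015}. The statistical analysis of
\citet{Stock2016} leads up to the corollary that closes their Section~4: for
universal kernels the method is consistent, and with high probability its excess
risk is
\begin{equation}\label{eq:claim}
\mathcal{O}\big(N^{-\bar\nu/(2\bar\nu+1)}\big)=\mathcal{O}\big(N^{-1/4}\big)\,,
\qquad N=\min(m,q)\,,\quad \bar\nu=\tfrac12\,.
\end{equation}
This is the result that we prove here. Their argument has three parts. The
product kernel is shown to be universal by means of the Stone--Weierstrass
theorem. The method is then written as a spectral filter, which is shown to be
admissible with qualification $\bar\nu$. Finally, a general convergence theorem
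for admissible filters is quoted \citep{Bauer2007,LoGerfo2008,Baldassarre2012}.
This route was sketched by \citet{Pahikkala2014} and is taken again by
\citet{Stock2018}, and we know of no other. The probabilistic work lies in the
quoted theorem, and applying it is delicate. It concerns independent examples,
whereas the $mq$ training dyads are dependent. Moreover, admissibility is
established only when the ratios of instance eigenvalues to task eigenvalues stay
between fixed constants.

Our proof uses none of these three parts. We bound the error of one ridge
regression by the mean squared error in its labels plus a penalty term. Since the
labels of the second step are the predictions of the first, the bound can be
substituted into itself.

The tools are familiar. Bounding an $L^2$ norm by sampled values plus a
smoothness term, in order to analyze regularized least squares, is the method of
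sampling inequalities \citep{Wendland2005}. We obtain such an inequality from the
standard Hilbert--Schmidt estimate for empirical covariance operators -- see
e.g.\ \citet{DeVito2005}. Treating one variable at a time is customary in tensor
product approximation \citep{deBoor1978}, and dependence through shared objects
is the usual model in dyadic regression \citep{Graham2020}. For ordinary ridge
regression on independent examples, \citet{Mourtada2022} give a different
elementary analysis, based on exchangeability. Our contribution is to combine
such tools into a short and complete proof for the two-step method.

Section~\ref{sec:setting} makes the hypotheses explicit and
Section~\ref{sec:method} recalls the method. The proof occupies
Sections~\ref{sec:one}--\ref{sec:main}. Two supplements follow.
Section~\ref{sec:bounded} gives exponential confidence bounds and almost sure
convergence for bounded labels, and Section~\ref{sec:need} shows that no
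polynomial rate can follow from universality alone.

\section{The prediction setting}\label{sec:setting}

In this section we specify how the data are drawn, which \citet{Stock2016} leave
implicit. Let $\mathcal D$ and $\mathcal T$ be compact metric spaces of instances
and tasks. They carry continuous kernels $k$ and $g$, scaled so that
$k(d,d)\le1$ and $g(t,t)\le1$, with reproducing kernel Hilbert spaces (RKHS)
$\Hk$ and $\Hg$ and norms $\|\cdot\|_k$ and $\|\cdot\|_g$. A kernel is
\emph{universal} if its RKHS is uniformly dense in the continuous functions.

The training instances $D=(d_1,\dots,d_m)$ and tasks $T=(t_1,\dots,t_q)$ are drawn
independently from distributions $\mu$ and $\pi$. The training set is complete,
with label matrix $\mathbf Y=[Y_{ij}]$, and every triple $(d_i,t_j,Y_{ij})$ has
the same distribution $\rho$, with $\E\,Y_{ij}^2<\infty$. We write
$\|\cdot\|_\mu$, $\|\cdot\|_\pi$ and $\|\cdot\|$ for the norms of $L^2(\mu)$,
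$L^2(\pi)$ and $L^2(\mu\otimes\pi)$. If $f_\rho(d,t)=\E[y\mid d,t]$ is the
regression function and $R(f)=\int(f(d,t)-y)^2\,\mathrm{d}\rho$ is the risk, then
the excess risk is
\[
R(f)-R(f_\rho)=\|f-f_\rho\|^2\,.
\]
Let $\eps_{ij}=Y_{ij}-f_\rho(d_i,t_j)$ and choose $\sigma>0$ with
$\E\,\eps_{ij}^2\le\sigma^2$. We assume that dyads with no object in common have
uncorrelated noise:
\begin{equation}\label{eq:noise}
\E[\eps_{ij}\eps_{i'j'}\mid D,T]=0\qquad\text{if } i\ne i'\text{ and } j\ne j'\,.
\end{equation}
This holds when the labels are drawn independently from
$\rho(\cdot\mid d_i,t_j)$. It also allows for unobserved instance and task
effects.

For the rate (\ref{eq:claim}), the regression function is taken to belong to the
hypothesis space, that is, the RKHS of the product kernel $\Gamma=kg$
\citep[discussion following Theorem~6]{Stock2016}. This is an assumption and not
a consequence of universality; see Section~\ref{sec:need}. A weaker one will
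suffice.

\begin{definition}[Regular function]
A measurable function $h$ on $\mathcal D\times\mathcal T$ is \emph{$B$-regular}
if, for all $d$ and $t$, the functions $h(\cdot,t)$ and $h(d,\cdot)$ belong to
$\Hk$ and $\Hg$, respectively, with norm at most $B$.
\end{definition}

Every $h$ in the hypothesis space is $\|h\|_\Gamma$-regular. Indeed, if
$(\phi_a)$ and $(\psi_b)$ are orthonormal bases of $\Hk$ and $\Hg$, their
products form an orthonormal basis of that space \citep{Aronszajn1950}. For
$h=\sum_{a,b}c_{ab}\phi_a\psi_b$ we get
$\|h(\cdot,t)\|_k^2=\sum_a(\sum_bc_{ab}\psi_b(t))^2\le g(t,t)\sum_{a,b}c_{ab}^2
\le\|h\|_\Gamma^2$, and likewise for $h(d,\cdot)$.

\section{Pairwise learning using two ridge regressions}\label{sec:method}

Let $\mathbf K$ and $\mathbf G$ be the Gram matrices of the instances and tasks,
and let $\mathbf k(d)=(k(d,d_i))_i$ and $\mathbf g(t)=(g(t,t_j))_j$. We write the
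regularization parameters as $\lambda_d=m\alpha$ and $\lambda_t=q\beta$, with
$\alpha,\beta>0$, and define weight functions $w_i\in\Hk$ and $v_j\in\Hg$ by
\[
(w_i(d))_i=(\mathbf K+\lambda_d\mathbf I)^{-1}\mathbf k(d)\,,\qquad
(v_j(t))_j=(\mathbf G+\lambda_t\mathbf I)^{-1}\mathbf g(t)\,.
\]
Ordinary KRR on the instances maps labels $z_1,\dots,z_m$ to the function
$\sum_iz_iw_i$. The two-step method does this for each column of $\mathbf Y$, and
uses the $q$ predictions at $d$ as labels for KRR on the tasks:
\begin{equation}\label{eq:ts}
\fts(d,t)=\mathbf k(d)^\top(\mathbf K+\lambda_d\mathbf I)^{-1}\mathbf Y
(\mathbf G+\lambda_t\mathbf I)^{-1}\mathbf g(t)
=\sum_{i,j}Y_{ij}\,w_i(d)\,v_j(t)\,.
\end{equation}
Thus $\fts=\bar f+e$ splits into a signal part and a noise part,
\[
\bar f(d,t)=\sum_{i,j}f_\rho(d_i,t_j)\,w_i(d)\,v_j(t)\,,\qquad
e(d,t)=\sum_{i,j}\eps_{ij}\,w_i(d)\,v_j(t)\,.
\]

\section{Theoretical considerations}

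In this section we bound both parts and deduce consistency. All failure
probabilities will be expressed in terms of
\[
\delta=\frac1{m\alpha^2}+\frac1{q\beta^2}\,.
\]

\subsection{The error of a single step}\label{sec:one}

Let $\Omega$ be the event that, for all $u\in\Hk$ and $v\in\Hg$,
\begin{equation}\label{eq:sampling}
\|u\|_\mu^2\le\frac1m\sum_iu(d_i)^2+\alpha\|u\|_k^2\,,\qquad
\|v\|_\pi^2\le\frac1q\sum_jv(t_j)^2+\beta\|v\|_g^2\,.
\end{equation}
It depends only on $D$ and $T$.

\begin{lemma}[Sampling]\label{lem:sampling}
$\Prob(\Omega)\ge1-\delta$.
\end{lemma}
\begin{proof}
The operators $P_i\colon u\mapsto u(d_i)\,k(\cdot,d_i)$ on $\Hk$ are independent
and have Hilbert--Schmidt norm $k(d_i,d_i)\le1$. Hence
$\Delta_m=\|\frac1m\sum_i(P_i-\E P_i)\|_{\mathrm{HS}}$ satisfies
$\E\Delta_m^2\le1/m$. Since $\langle P_iu,u\rangle_k=u(d_i)^2$, we have
$\|u\|_\mu^2-\frac1m\sum_iu(d_i)^2\le\Delta_m\|u\|_k^2$ for all $u$. The first
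inequality in Eq.~(\ref{eq:sampling}) can therefore fail only if
$\Delta_m>\alpha$, which has probability at most $1/(m\alpha^2)$. The tasks are
treated in the same way.
\end{proof}

\begin{lemma}[One step]\label{lem:one}
On $\Omega$, for all $z\in\mathbb R^m$ and $h\in\Hk$,
\begin{equation}\label{eq:one}
\Big\|\sum_iz_iw_i-h\Big\|_\mu^2\le\frac1m\sum_i\big(z_i-h(d_i)\big)^2
+\alpha\|h\|_k^2\,.
\end{equation}
Furthermore, $\|w_i\|_\mu^2\le1/(m^2\alpha)$ for every $i$. The same statements
hold for the tasks, with $v_j,q,\beta,\pi,g$ in place of $w_i,m,\alpha,\mu,k$.
\end{lemma}
\begin{proof}
Consider the inner product
$[u,u']=\frac1m\sum_iu(d_i)u'(d_i)+\alpha\langle u,u'\rangle_k$ on $\Hk$. On
$\Omega$ we have $\|u\|_\mu^2\le[u,u]$. The function $\hat u=\sum_iz_iw_i$ equals
$\sum_ia_ik(\cdot,d_i)$ with $(\mathbf K+m\alpha\mathbf I)a=z$, that is,
$\hat u(d_i)+m\alpha a_i=z_i$. By the reproducing property,
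\[
[\hat u,u]=\frac1m\sum_iz_i\,u(d_i)\qquad\text{for all }u\in\Hk\,.
\]
Taking $u=\hat u-h$ and applying the Cauchy--Schwarz inequality gives
\begin{align*}
[u,u]&=\frac1m\sum_i\big(z_i-h(d_i)\big)u(d_i)-\alpha\langle h,u\rangle_k\\
&\le\Big(\frac1m\sum_i\big(z_i-h(d_i)\big)^2+\alpha\|h\|_k^2\Big)^{1/2}[u,u]^{1/2}\,,
\end{align*}
which proves Eq.~(\ref{eq:one}). Taking for $z$ the $i$-th unit vector and
$u=w_i$ gives
$[w_i,w_i]=w_i(d_i)/m\le\|w_i\|_k/m\le[w_i,w_i]^{1/2}/(m\sqrt\alpha)$, which
proves the second claim.
\end{proof}

\subsection{The error of two steps}

The label error enters Eq.~(\ref{eq:one}) with coefficient one, so the second
step does not amplify the error of the first. For a function $h$ on dyads, put
\[
U(h)=\frac1{mq}\sum_{i,j}\big(f_\rho(d_i,t_j)-h(d_i,t_j)\big)^2\,,
\qquad\text{so that}\qquad\E\,U(h)=\|f_\rho-h\|^2\,.
\]

\begin{lemma}[Two steps]\label{lem:two}
On $\Omega$, every $B$-regular $h$ satisfies
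$\|\bar f-h\|^2\le U(h)+B^2(\alpha+\beta)$. The noise part satisfies
$\E\big[1_\Omega\|e\|^2\big]\le\sigma^2(\alpha+\beta)\,\delta$.
\end{lemma}
\begin{proof}
Let $u_j=\sum_if_\rho(d_i,t_j)w_i$, so that $\bar f(d,\cdot)=\sum_ju_j(d)v_j$.
For fixed $d$, apply Eq.~(\ref{eq:one}) to the tasks, with labels $u_j(d)$ and
the function $h(d,\cdot)$, and integrate over $d$. Then apply it to the
instances, once for each $j$. This gives
\[
\|\bar f-h\|^2\le\frac1q\sum_j\|u_j-h(\cdot,t_j)\|_\mu^2+\beta B^2
\le U(h)+\alpha B^2+\beta B^2\,.
\]

Next, expand
$\|e\|^2=\sum\eps_{ij}\eps_{i'j'}\langle w_i,w_{i'}\rangle_\mu
\langle v_j,v_{j'}\rangle_\pi$. By Eq.~(\ref{eq:noise}), only terms with $i=i'$
or $j=j'$ contribute to $\E[1_\Omega\|e\|^2]$. Terms with both equalities are
nonnegative, so we may count them twice. By Lemma~\ref{lem:one} with $h=0$, on
$\Omega$ the terms with $i=i'$ add up to
\[
\sum_i\|w_i\|_\mu^2\,\Big\|\sum_j\eps_{ij}v_j\Big\|_\pi^2
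\le\frac1{m^2\alpha}\sum_i\frac1q\sum_j\eps_{ij}^2\,.
\]
The right-hand side has expectation at most $\sigma^2/(m\alpha)$. Likewise, the
terms with $j=j'$ contribute at most $\sigma^2/(q\beta)$. Finally,
$1/(m\alpha)+1/(q\beta)\le(\alpha+\beta)\delta$.
\end{proof}

\subsection{Consistency and rate of convergence}\label{sec:main}

\begin{theorem}[Consistency of two-step KRR]\label{thm:main}
In the setting of Section~\ref{sec:setting}, the following holds.
\begin{enumerate}
\item[(a)] If $f_\rho$ is $B$-regular, in particular if $\|f_\rho\|_\Gamma\le B$,
then with probability at least $1-2\delta$,
\[
R(\fts)-R(f_\rho)\le(B+\sigma)^2(\alpha+\beta)\,.
\]
\item[(b)] Let $k$ and $g$ be universal and let $f_\rho$ be arbitrary. If
$\alpha$, $\beta$ and $\delta$ tend to zero as $N\to\infty$, then
$R(\fts)\to R(f_\rho)$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:sampling} and~\ref{lem:two} and Markov's inequality, the event
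$\Omega'=\Omega\cap\{\|e\|^2\le\sigma^2(\alpha+\beta)\}$ has probability at least
$1-2\delta$. On $\Omega'$, every $B$-regular $h$ satisfies
\begin{equation}\label{eq:master}
\|\fts-f_\rho\|\le\|f_\rho-h\|+\sqrt{U(h)}+(B+\sigma)\sqrt{\alpha+\beta}\,.
\end{equation}
Part (a) is the case $h=f_\rho$.

For part (b), universality makes $\Hk$ dense in $L^2(\mu)$ and $\Hg$ dense in
$L^2(\pi)$. Products $u(d)v(t)$ with $u\in\Hk$ and $v\in\Hg$ thus approximate the
indicator of any measurable rectangle, so their finite sums are dense in
$L^2(\mu\otimes\pi)$. Each such sum is $B$-regular for some $B$. Given
$0<\eta<1$, fix one with $\|f_\rho-h\|^2\le\eta^3$, so that
$\Prob(U(h)>\eta^2)\le\eta$. By Eq.~(\ref{eq:master}), for all large $N$ we have
$\|\fts-f_\rho\|\le3\eta$ with probability at least $1-2\eta$.
\end{proof}

The result of \citet{Stock2016} is the case $\alpha=\beta=N^{-1/4}$, for which
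$\delta\le2/\sqrt N$.\footnote{The product $\alpha\beta$ is then
$N^{-1/(2\bar\nu+1)}$. This is the customary value for normalized Gram matrices,
and it is how we read the value printed as $1/n^{2\bar\nu+1}$ in their
Theorem~6.} The method is consistent by part (b), and part (a) gives
\[
R(\fts)-R(f_\rho)\le2(B+\sigma)^2N^{-1/4}
\qquad\text{with probability at least }1-4/\sqrt N\,.
\]
Less regularization gives a faster rate. With $\alpha=\beta=2/\sqrt{\eta N}$, the
excess risk is at most $4(B+\sigma)^2/\sqrt{\eta N}$ with probability at least
$1-\eta$. No relation between $m$ and $q$, or between the two spectra, is needed.

\subsection{Bounded labels}\label{sec:bounded}

Risk bounds for spectral methods are usually stated for bounded or light-tailed
independent labels, with a logarithmic dependence on the confidence level. To
obtain bounds of that form, we only replace Markov's inequality by Hoeffding's.
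We use the following version \citep[Theorem~3.5]{Pinelis1994}: if
$\xi_1,\dots,\xi_n$ are independent centered random vectors in a separable
Hilbert space, each of norm at most $c$, then
\begin{equation}\label{eq:hoeffding}
\Prob\big(\|\xi_1+\dots+\xi_n\|\ge r\big)\le2\exp\big(-r^2/(2nc^2)\big)
\qquad\text{for all }r>0\,.
\end{equation}

\begin{theorem}[Bounded labels]\label{thm:bounded}
Suppose that, given the instances and tasks, the labels are drawn independently
from $\rho(\cdot\mid d_i,t_j)$, and that $|Y_{ij}|\le\sigma/2$.
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:main}(a) holds with probability at least
$1-6\exp(-1/(8\delta))$.
\item[(b)] Let $k$ and $g$ be universal, let $\alpha=\beta=N^{-1/4}$, and let the
training sets be the upper left $m\times q$ corners of one infinite array. Then
$R(\fts)\to R(f_\rho)$ almost surely as $N\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
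Given $D$ and $T$ in $\Omega$, the function $e$ is a sum of $mq$ independent
centered terms. By Lemma~\ref{lem:one}, each has norm at most
$\sigma/(mq\sqrt{\alpha\beta})$. Eq.~(\ref{eq:hoeffding}), applied to $\Delta_m$
with $c=2/m$ and to $e$, gives
\begin{equation}\label{eq:tails}
\begin{split}
\Prob(\Delta_m>r)&\le2\exp(-mr^2/8)\,,\\
\Prob(\Omega\setminus\Omega')&\le2\exp\big(-(m\alpha^2)(q\beta)/2\big)\,,
\end{split}
\end{equation}
and the first bound has an analogue for the tasks. For part (a) we may assume
$\delta\le1$. Then $m\alpha^2$ and $q\beta^2$ are at least $1/\delta$, and
$q\beta\ge1$. Hence $\Omega'$ fails with probability at most
$6\exp(-1/(8\delta))$.

For part (b), take $r=m^{-1/4}\le\alpha$ and note that
$(m\alpha^2)(q\beta)\ge\sqrt{mq}$. The bounds in Eq.~(\ref{eq:tails}) are then
summable over $m$ and over $(m,q)$, respectively. By the Borel--Cantelli lemma,
almost surely $\Omega'$ holds whenever $N$ is large enough.

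Now fix a regular $h$, which is necessarily bounded. Given $D$, the quantity
$U(h)$ is an average of $q$ independent bounded column means. By
Eq.~(\ref{eq:hoeffding}), it differs from $\E[U(h)\mid D]$ by more than a fixed
amount with a probability that is exponentially small in $q$, and hence summable
over the pairs $m\le q$. By the strong law of large numbers,
$\E[U(h)\mid D]\to\|f_\rho-h\|^2$ as $m\to\infty$. The pairs $q\le m$ are
symmetric, so $U(h)\to\|f_\rho-h\|^2$ almost surely. Eq.~(\ref{eq:master}) gives
$\limsup\|\fts-f_\rho\|\le2\|f_\rho-h\|$ almost surely. Letting $h$ run through a
sequence that converges to $f_\rho$ completes the proof.
\end{proof}

For example, if $f_\rho$ is $B$-regular and $\alpha=\beta=4\sqrt{\log(6/\eta)/N}$,
the excess risk is at most $8(B+\sigma)^2\sqrt{\log(6/\eta)/N}$ with probability
at least $1-\eta$.

\subsection{The role of the regularity assumption}\label{sec:need}

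Regularity of $f_\rho$ was used for the rate but not for consistency. The next
result shows that it cannot simply be omitted.

\begin{proposition}
There are universal kernels and a noiseless problem with continuous $f_\rho$ for
which the excess risk of two-step KRR is not $\mathcal O(N^{-c})$ for any $c>0$,
whatever the samples and the regularization parameters.
\end{proposition}
\begin{proof}
Take Gaussian kernels on
$\mathcal D=\mathcal T=\{0,1,\frac12,\frac13,\dots\}$. Partition the nonzero
points into blocks $I_1,I_2,\dots$ of sizes $n_r=2^{r^2}$, and let $\mu=\pi$ give
mass $2^{-r}/n_r$ to each point of $I_r$. Let $f_\rho$ equal $2^{-r}$ times a
Hadamard matrix on $I_r\times I_r$, and zero elsewhere. This function is
continuous, and all singular values of its $r$-th block equal $2^{-r}\sqrt{n_r}$.
If $N=n_r/2$, then by Eq.~(\ref{eq:ts}) the values of $\fts$ on $I_r\times I_r$
form a matrix of rank at most $n_r/2$. Its null space has dimension at least
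$n_r/2$, so its squared Frobenius distance from the block is at least
$4^{-r}n_r^2/2$. Every entry has mass $4^{-r}/n_r^2$. The excess risk is thus at
least $16^{-r}/2$, while $N=2^{r^2-1}$.
\end{proof}

\section{Conclusions and perspectives}

The consistency of two-step KRR follows from applying one inequality for ridge
regression twice. Sample averages are compared with integrals separately for the
instances and for the tasks, where the samples are independent, so that no
spectral analysis of the pairwise Gram matrix is required. The same argument
improves the rate from $N^{-1/4}$ to $N^{-1/2}$ and asks for smoothness in only
one variable at a time. Our bounds concern regularization parameters that are
fixed in advance. It would be of interest to extend them to parameters selected
with the leave-one-out shortcuts of \citet{Stock2016}.

\begin{thebibliography}{99}

\bibitem[Aronszajn(1950)]{Aronszajn1950}
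N.~Aronszajn. Theory of reproducing kernels.
\emph{Transactions of the American Mathematical Society}, 68:337--404, 1950.

\bibitem[Baldassarre et~al.(2012)]{Baldassarre2012}
L.~Baldassarre, L.~Rosasco, A.~Barla, and A.~Verri. Multi-output learning via
spectral filtering. \emph{Machine Learning}, 87:259--301, 2012.

\bibitem[Bauer et~al.(2007)]{Bauer2007}
F.~Bauer, S.~Pereverzev, and L.~Rosasco. On regularization algorithms in learning
theory. \emph{Journal of Complexity}, 23:52--72, 2007.

\bibitem[de~Boor(1978)]{deBoor1978}
C.~de~Boor. \emph{A Practical Guide to Splines}. Springer, 1978.

\bibitem[De~Vito et~al.(2005)]{DeVito2005}
E.~De~Vito, L.~Rosasco, A.~Caponnetto, U.~De~Giovannini, and F.~Odone. Learning
from examples as an inverse problem. \emph{Journal of Machine Learning Research},
6:883--904, 2005.

\bibitem[Graham et~al.(2020)]{Graham2020}
B.~S. Graham, F.~Niu, and J.~L. Powell. Minimax risk and uniform convergence
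rates for nonparametric dyadic regression. arXiv:2012.08444, 2020.

\bibitem[Lo~Gerfo et~al.(2008)]{LoGerfo2008}
L.~Lo~Gerfo, L.~Rosasco, F.~Odone, E.~De~Vito, and A.~Verri. Spectral algorithms
for supervised learning. \emph{Neural Computation}, 20:1873--1897, 2008.

\bibitem[Mourtada and Rosasco(2022)]{Mourtada2022}
J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with
random design. arXiv:2203.08564, 2022.

\bibitem[Pahikkala et~al.(2014)]{Pahikkala2014}
T.~Pahikkala, M.~Stock, A.~Airola, T.~Aittokallio, B.~De~Baets, and W.~Waegeman.
A two-step learning approach for solving full and almost full cold start problems
in dyadic prediction. arXiv:1405.4423, 2014.

\bibitem[Pinelis(1994)]{Pinelis1994}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Annals of Probability}, 22:1679--1706, 1994.

\bibitem[Romera-Paredes and Torr(2015)]{Romera2015}
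B.~Romera-Paredes and P.~H.~S. Torr. An embarrassingly simple approach to
zero-shot learning. In \emph{Proceedings of the 32nd International Conference on
Machine Learning}, 2015.

\bibitem[Stock et~al.(2016)]{Stock2016}
M.~Stock, T.~Pahikkala, A.~Airola, B.~De~Baets, and W.~Waegeman. Efficient
pairwise learning using kernel ridge regression: an exact two-step method.
arXiv:1606.04275, 2016.

\bibitem[Stock et~al.(2018)]{Stock2018}
M.~Stock, T.~Pahikkala, A.~Airola, B.~De~Baets, and W.~Waegeman. A comparative
study of pairwise learning methods based on kernel ridge regression.
arXiv:1803.01575, 2018.

\bibitem[Wendland and Rieger(2005)]{Wendland2005}
H.~Wendland and C.~Rieger. Approximate interpolation with applications to
selecting smoothing parameters. \emph{Numerische Mathematik}, 101:729--748, 2005.

\end{thebibliography}
\end{document}
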